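# Structural adaptation to a nonlinear index: minimax rates in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider regression functions $g\circ h$. The unknown index $h:\mathbb R^d\to\mathbb R^m$ has Hölder smoothness $\beta>1$ and a Jacobian of uniformly full rank, and the unknown link $g$ is an arbitrary function of Hölder smoothness $\gamma$. We construct an iterative estimator whose running time, for fixed and known $d,m,\beta,\gamma$, is polynomial in the sample size $n$. If $\gamma\ge2-m/d$ or $\beta\ge 2d/m-1$, it attains the minimax squared $L_2$ rate $n^{-2\beta/(2\beta+d)}+n^{-2\gamma/(2\gamma+m)}$ up to a factor $\log^3n$. This covers all links with bounded second derivatives, with no monotonicity and no lower bound on their slope. For the remaining smoothness values we obtain an explicit rate, which may be slower. The bounds are oracle inequalities and remain valid under misspecification. The errors need only a bounded conditional variance, and the design needs a continuous positive density on a larger cube than the one on which the loss is measured.

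*Key words and phrases.* Structural adaptation, composite function, nonlinear index, minimax rate, polynomial time, iteration.

## 1. Introduction

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent and identically distributed, with
$$Y_i=f(X_i)+\varepsilon_i,\qquad X_i\in\Omega=[-1,2]^d. \tag{1.1}$$
We study regression functions that have, exactly or approximately, the form
$$f(x)=g(h(x)). \tag{1.2}$$
Both the *index* $h:\mathbb R^d\to\mathbb R^m$, $m<d$, and the *link* $g$ are unknown.

For linear $h$ and $m=1$, Hristache, Juditsky and Spokoiny (2001) showed how to exploit this structure without solving a hard optimization problem. A rough estimate of the index is used to stretch the smoothing windows along the level sets of $f$, and the new windows give a better estimate. Logarithmically many rounds lead to the parametric rate for the index. Hristache, Juditsky, Polzehl and Spokoiny (2001) and Dalalyan, Juditsky and Spokoiny (2008) extended this *structural adaptation* to several linear indices. It is natural to ask whether it survives when the level sets are curved, so that the index is itself infinite-dimensional.

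The statistical side of this question is well understood. If $h$ has smoothness $\beta$ and $g$ has smoothness $\gamma\ge1$, the minimax squared $L_2$ risk is, up to logarithms,
$$n^{-2\beta/(2\beta+d)}+n^{-2\gamma/(2\gamma+m)}. \tag{1.3}$$
See Baraud and Birgé (2014) and Schmidt-Hieber (2020), and also Horowitz and Mammen (2007) and Kohler and Langer (2021) for related models. For a smooth enough index, (1.3) does not depend on $d$. This is a main statistical argument in favor of deep networks. The estimators behind it, however, minimize a nonconvex criterion globally or compare exponentially many models.

Computable methods cover less. Juditsky, Lepski and Tsybakov (2009) adapt to the local direction of the level sets and study the sup-norm risk for $m=1$ and smoothness at most two. Kereta, Klock and Naumova (2021) and Wu and Maggioni (2024, 2026) give efficient procedures for indices of a special geometric form, such as the nearest-point projection on a curve. Saidi and Kuchibhotla (2026) treat a general scalar index by local linearization. They match the minimax rate pointwise when $\beta=\gamma=2$, and they note that their method may not attain it in general. To our knowledge, no polynomial-time estimator was known to attain (1.3) for general $\beta$, even for $m=1$ and $\gamma=2$.

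We give such an estimator for indices without critical points. Let $\mathscr F=\mathscr F(m,\beta,\gamma,L)$ be the class of functions $g\circ h$ on $\Omega$ with
$$\|g\|_{C^\gamma(\mathbb R^m)}\le L,\qquad \|h\|_{C^\beta(\Omega)}\le L,\qquad \inf_{x\in\Omega}s_{\min}(Dh(x))\ge 1/L. \tag{1.4}$$
Here $\beta>1$, $\gamma>0$, $L\ge3$, and $s_{\min}$ is the $m$th singular value. The $C^s$ norm is the largest of the suprema of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder constants of those of order $\lceil s\rceil-1$. Only smoothness is required of the link. It may be constant in some regions and oscillate with a tiny amplitude in others.

For a continuous positive design density and loss measured on $[0,1]^d$, the estimator attains (1.3) up to $\log^3n$ whenever $\gamma\ge2-m/d$ or $\beta\ge2d/m-1$. If $f\notin\mathscr F$, its risk grows only by a constant multiple of the squared distance from $f$ to $\mathscr F$. The running time is polynomial in $n$, with an exponent that depends on $d,m,\beta,\gamma$.

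Several ingredients have precedents. Searching for the geometry cell by cell is the principle of bandelets (Le Pennec and Mallat, 2005). Pooling similar patches is the principle of nonlocal means (Buades, Coll and Morel, 2005), and comparing patches modulo small deformations is the tangent distance of Simard, LeCun and Denker (1993). We also use that quadratic functionals are easier to estimate than functions (Bickel and Ritov, 1988). The new step is to combine these in a contracting iteration that learns which cells share a link before that link can be estimated accurately in any one of them.

Section 2 describes the procedure, Section 3 states the results and Section 4 treats computation. Section 5 and the Appendix contain the proofs.

## 2. Estimation procedure

We first explain the idea. Let $\tau$ be the target accuracy. The link must be resolved at scale $\delta=\tau^{1/\gamma}$ and the index at scale $\rho=\tau^{1/\beta}$. This takes $\delta^{-m}+\rho^{-d}$ parameters, and equating this number with $n\tau^2$ gives (1.3).

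On a cell of side $r=\delta^{1/\beta}$, the index is within $O(\delta)$ of a polynomial. There are only polynomially many such polynomials on a grid, so all can be tried. The piece of the link seen by one cell has $k=(r/\delta)^m$ parameters. Two difficulties remain.

First, a separate link in each cell costs $r^{-d}k$ parameters, which is in general too many. Cells along a level set share their piece of the link and must be pooled. An unbiased estimate of the squared discrepancy between two cells has a noise of order $\sqrt k/n$, rather than $k/n$. Matching all the cells therefore costs the equivalent of $r^{-d}\sqrt k$ parameters, which is affordable when $\gamma\ge2-m/d$.

Second, for $\gamma>1$ an error $\delta$ in the index is much larger than $\tau$. But its effect is a small smooth displacement of the argument of $f$, that is, a combination of derivatives of $f$ with small smooth coefficients. A pilot estimator of $f$ makes this a linear nuisance term. The error of the pilot enters with a small factor, so the construction can be iterated.

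From now on $\gamma\le\beta$. Otherwise we replace $\gamma$ by $\beta$ and enlarge $L$, which does not change the rate in Theorem 1. We write $\|\cdot\|_A$ for the norm of $L_2(A)$, and extend functions by zero where needed. The numbers $r$ and $\rho$ are rounded down to powers of two. A *cell* is a dyadic cube of side $r$.

### 2.1. Charts and templates

A *chart* at a cell $Q$ with center $c$ is a map
$$\Phi(x)=\big(P_\Phi(x),\,O(x-c)\big),\qquad P_\Phi(x)=\sum_{|\alpha|<\beta}u_\alpha(x-c)^\alpha ,$$
where $O$ selects $d-m$ coordinates, $u_\alpha\in\delta\mathbb Z^m$, and
$$|u_\alpha|_\infty\le2L,\qquad |u_0|_\infty\le r,\qquad \|D\Phi(c)^{-1}\|\le a_0 .$$
The constant $a_0$ is chosen so that, for each $h$ in (1.4) and each $c$, some $O$ makes the inverse of $D(h,O)(c)$ have norm at most $a_0/2$. It exists by the Cauchy–Binet formula.

Put $U=[-a_1r,a_1r]^m$ and $W=[-r,r]^{d-m}$. Let $Q^+$ be the cube of side $(2a_2+1)r$ concentric with $Q$. We fix the integers $a_1,a_2\ge1$ so that every chart at $Q$ satisfies
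$$\Phi(Q)\subset U\times W,\qquad \Phi^{-1}(U\times W)\subset Q^+ ;$$
see Lemma 1. Here $\Phi^{-1}$ is the local inverse near $c$.

Divide $U$ into equal cubes with side in $[\delta/2,\delta]$. Let $\mathscr G$ be the space of functions that are polynomials of degree less than $\gamma$ on each of them. The *template* of a function $\varphi$ in the chart $\Phi$ is the $L_2(U)$-projection $A_\Phi\varphi$ on $\mathscr G$ of
$$\bar\varphi(u)=\frac1{|W|}\int_W\varphi(\Phi^{-1}(u,z))\,dz .$$
A chart $\Psi$ at a cell $Q$ turns $G\in\mathscr G$ into the function $V_\Psi G=(G\circ P_\Psi)\mathbf 1_Q$. Thus
$$T_{\Phi\Psi}=V_\Psi A_\Phi$$
reads a link in the cell of $\Phi$ and transports it to the cell of $\Psi$.

### 2.2. Iterative procedure

The sample is split into disjoint blocks of size $N$. Given a pilot $\hat f$ and a density estimator $\hat p$, a block $I$ defines the linear functional
$$Z(\varphi)=\langle\hat f,\varphi\rangle+\frac1N\sum_{i\in I}\frac{Y_i-\hat f(X_i)}{\hat p(X_i)}\,\varphi(X_i). \tag{2.1}$$
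For a finite-rank operator $B=\sum_j\langle\psi_j,\cdot\rangle\varphi_j$ we write $BZ=\sum_jZ(\psi_j)\varphi_j$.

Let $\Omega_t=[-w_t,1+w_t]^d$ with $w_t=1/2-ta_2r$. If $Q\subset\Omega_{t+1}$, then $Q^+\subset\Omega_t$. The numbers $p_\pm$ below are the density bounds of Assumption 1.

1. *Initialization.* From the first block, compute a histogram $\hat p$ on $\lceil n^{1/(2d)}\rceil^d$ equal subcubes of $\Omega$, and truncate it to $[p_-,p_+]$. Set $\hat f_0=0$. For $t=0,\dots,t_n-1$, perform Steps 2–5 with $\hat f=\hat f_t$, using the cells in $\Omega_{t+1}$.

2. *Nuisance spaces.* Compute $D_\alpha=(\partial^\alpha K_b)*\hat f$ for $1\le|\alpha|<\gamma$. Let $\mathscr N_Q$ consist of the sums $\sum_\alpha q_\alpha D_\alpha$ on $Q$, where each $q_\alpha$ is a polynomial of degree less than $\beta$ on every dyadic subcube of side $\rho$. For $\gamma\le1$ this space is $\{0\}$. Let $\Pi_Q$ be the projector on the orthogonal complement of $\mathscr N_Q$ in $L_2(Q)$.

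3. *Scores.* Take $J$ fresh pairs of blocks. For each pair, with functionals $Z_1,Z_2$, and for all charts $\Phi,\Psi$, compute
$$\langle S_1,S_2\rangle-2\{Z_2(S_1)-\langle\hat f,S_1\rangle\},\qquad S_j=\Pi_Q(T_{\Phi\Psi}Z_j-\hat f), \tag{2.2}$$
where $Q$ is the cell of $\Psi$. Let $\hat s(\Phi,\Psi)$ be the median of these $J$ values.

4. *Matching.* For a nonempty set $\mathscr S$ of charts, put
$$\hat c(\mathscr S)=\sum_Q\ \min_{\Phi\in\mathscr S}\ \min_{\Psi\text{ at }Q}\hat s(\Phi,\Psi).$$
Start from any one chart. Then, $M\lceil\log n\rceil$ times, add a chart that decreases $\hat c$ the most. Denote the resulting set by $\hat{\mathscr S}$ and the minimizing pair for $Q$ by $(\hat\Phi_Q,\hat\Psi_Q)$.

5. *Pooling.* Let $\mathscr M$ be the linear space of functions
$$\sum_Q\big(V_{\hat\Psi_Q}G_{\hat\Phi_Q}+\nu_Q\big),\qquad G_\Phi\in\mathscr G\ \ (\Phi\in\hat{\mathscr S}),\quad \nu_Q\in\mathscr N_Q,$$
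and let $\Pi_{\mathscr M}$ be the projector on it. With a fresh block, let $\hat f_{t+1}$ be $\Pi_{\mathscr M}Z$ truncated to $[-L,L]$.

The final estimator is $\hat f_{t_n}$.

### 2.3. Choice of parameters

Define
$$\kappa=\max\Big\{\frac d\beta,\ \frac m\gamma,\ \frac{2d+m(\beta-1)}{2\beta\gamma}\Big\},\qquad \tau=N^{-1/(2+\kappa)}. \tag{2.3}$$
The three entries of the maximum give, respectively,
$$\rho^{-d}\le CN\tau^2,\qquad \delta^{-m}\le N\tau^2,\qquad r^{-d}\sqrt k\le CN\tau^2. \tag{2.4}$$

Since $r\ge\delta/2\ge n^{-1/\gamma}/2$, the number of pairs of charts is at most $n^{C_0}$, where $C_0$ depends only on $d,m,\beta,\gamma,L$. We take
$$t_n=\lceil\log_2n\rceil,\qquad J=2\lceil4(C_0+1)\log n\rceil+1,\qquad N=\Big\lfloor\frac n{1+(2J+1)t_n}\Big\rfloor,$$
$$M=\lceil2L/r+2\rceil^m,\qquad b=\delta/\theta .$$
The small constant $\theta\in(0,1/2]$ is fixed in Section 5.2.

Finally, $K_b=b^{-d}K(\cdot/b)$. The kernel $K$ is a polynomial on $[-1,1]^d$, extended by zero as a $\lceil\gamma\rceil$ times continuously differentiable function. It has integral one, and its moments of orders $1,\dots,\lceil\gamma\rceil-1$ vanish.

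Because $\beta>1$, for large $n$ we have $\delta\le b\le r$ and $\Omega_{t_n}\supset[0,1]^d$.

## 3. Theoretical properties of the estimator

### 3.1. Assumptions

**Assumption 1 (Design).** The $X_i$ have a density $p$ on $\Omega$ with $0<p_-\le p\le p_+$. Moreover, $|p(x)-p(y)|\le\omega(|x-y|)$ for a function $\omega$ with $\omega(0+)=0$.

**Assumption 2 (Responses).** We have $|f|\le L$, $\mathbf E(\varepsilon_i\mid X_i)=0$ and $\mathbf E(\varepsilon_i^2\mid X_i)\le\sigma^2$.

Constants $C$ depend only on $d,m,\beta,\gamma,L,\sigma,p_-,p_+$. Constants $C_\theta$ may also depend on $\theta$. How large $n$ must be depends on these quantities and on $\omega$.

### 3.2. Accuracy of the estimator

**Theorem 1.** *Let $1\le m<d$, $\beta>1$ and $\gamma>0$, and let Assumptions 1 and 2 hold. For $n$ sufficiently large,*
$$\mathbf E\|\hat f_{t_n}-f\|^2_{[0,1]^d}\le C\inf_{F\in\mathscr F}\|F-f\|^2_\Omega+C\,n^{-2/(2+\kappa)}\log^3n ,$$
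*with $\kappa$ from (2.3). The same bound holds for the discretized estimator of Section 4, which is computed with at most $n^C$ arithmetic operations and comparisons.*

**Theorem 2.** *Suppose in addition that*
$$\gamma\ge2-m/d\qquad\text{or}\qquad\beta\ge2d/m-1. \tag{3.1}$$
*Then, for $n$ sufficiently large,*
$$\sup_{f\in\mathscr F}\mathbf E\|\hat f_{t_n}-f\|^2_{[0,1]^d}\le C\big(n^{-2\beta/(2\beta+d)}+n^{-2\gamma/(2\gamma+m)}\big)\log^3n .$$
*For Gaussian errors of variance $\sigma^2>0$, the maximal risk over $\mathscr F$ of every estimator is at least a positive constant times (1.3).*

**Remark 1.** For $m=1$, $\gamma=2$ and $\beta\ge2d$, the rate is $n^{-4/5}$ up to logarithms. This is the rate of univariate regression with a known index.

**Remark 2.** Hristache, Juditsky and Spokoiny (2001, Section 3.4) observe that their guarantees for the index do not extend to a misspecified model. For estimating the regression function, Theorem 1 needs no structural assumption on $f$.

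### 3.3. Properties of one iteration

Theorem 1 follows from a contraction property.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $n$ be large. Condition on all the blocks used before iteration $t$, and suppose that $\sup_\Omega|p/\hat p-1|\le\theta$. Then, for every $F\in\mathscr F$,*
$$\mathbf E\|\hat f_{t+1}-F\|^2_{\Omega_{t+1}}\le C\theta^2\|\hat f_t-F\|^2_{\Omega_t}+C\|f-F\|^2_\Omega+C_\theta\tau^2\log n ,$$
*where $C$ does not depend on $\theta$.*

### 3.4. Comments

The estimator is not itself a composition, and it does not estimate $h$. Indeed, $h$ is not identifiable where the link is flat.

The tuning uses the parameters of the class, and we do not study adaptation to them. The grid of charts makes the exponent of the running time large. The result therefore settles a question of complexity in fixed dimension, and does not offer a practical algorithm for large $d$.

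Two questions remain open. One is whether the rank condition in (1.4) can be removed. The other concerns the smoothness values for which the third entry of (2.3) exceeds the other two. This requires both inequalities in (3.1) to fail, and we do not know whether the resulting loss is unavoidable in polynomial time.

## 4. Implementation

We reduce the procedure to finite linear algebra. Call the dyadic cubes of side $2^{-\lceil(1+1/\gamma)\log_2n\rceil}$ *pixels*. Let $H$ be the projector that averages over each pixel. Replace $A_\Phi$, $V_\Psi$ and $\mathscr N_Q$ by $A_\Phi H$, $HV_\Psi$ and $H\mathscr N_Q$. Then all pilots and all test functions in (2.1) are constant on pixels, so they are vectors of polynomial length.

A spanning set of $H\mathscr N_Q$ is obtained exactly, by integrating piecewise polynomials over boxes. For $G\in\mathscr G$ and $\Phi$ at $Q'$,
$$\langle A_\Phi\varphi,G\rangle=\frac1{|W|}\int_{\{x\in Q'^+:\ \Phi(x)\in U\times W\}}\varphi(x)\,G(P_\Phi(x))\,|\det D\Phi(x)|\,dx .$$
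Thus the matrix entries of $A_\Phi H$ and $HV_\Psi$ are integrals of explicit piecewise polynomials. There are polynomially many pieces, and their boundaries lie in pixel faces and in preimages of hyperplanes under a chart. Since $d$ is fixed, Riemann sums give these entries to any prescribed accuracy $n^{-C}$ in polynomial time.

We compute the two families of matrices once. We take the accuracy high enough that each product $T^\circ_{\Phi\Psi}$ differs from $HT_{\Phi\Psi}H$ by at most $\tau$, as an operator from $L_2(Q'^+)$ to $L_2(Q)$.

What remains is a polynomial number of matrix products, orthogonal projections, medians and comparisons. Projections are computed exactly by Gram–Schmidt orthogonalization. The total cost is at most $n^C$ operations on real numbers.

## 5. Proofs

Throughout, $n$ is large and $F=g\circ h\in\mathscr F$ is fixed. Since $\gamma\le\beta$ and $\beta>1$, we have $\|F\|_{C^\gamma(\Omega)}\le C$. We begin with the geometry of the charts.

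**Lemma 1.** *Let $c$ be the center of a cell in $\Omega_0$. Let $\Lambda$ be either a chart at this cell or a map $(h(x),O(x-c))$ with $\|D\Lambda(c)^{-1}\|\le a_0$. Then $\Lambda$ is bi-Lipschitz on a ball of fixed radius about $c$. Its inverse is defined on a ball of fixed radius about $\Lambda(c)$ and has $C^\beta$ norm at most $C$ there.*

*In particular, the constants $a_1,a_2$ of Section 2.1 exist. For $\Phi$ at $Q'$ and $\Psi$ at $Q$,*
$$\|T_{\Phi\Psi}\varphi\|_Q\le C\|\varphi\|_{Q'^+},\qquad \operatorname{rank}T_{\Phi\Psi}\le\dim\mathscr G\le Ck. \tag{5.1}$$

*Proof.* We have $\|D\Lambda(x)-D\Lambda(c)\|\le C|x-c|^{(\beta-1)\wedge1}$, which is at most $1/(2a_0)$ on a ball of fixed radius. The inverse function theorem gives the bi-Lipschitz bound and the domain of the inverse. Its $C^\beta$ bound follows by differentiating $D(\Lambda^{-1})=(D\Lambda)^{-1}\circ\Lambda^{-1}$.

A chart satisfies $|\Phi(c)|\le Cr$, so the bi-Lipschitz bound yields $a_1$ and $a_2$. By a change of variables and Jensen's inequality,
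$$\|V_\Psi G\|_Q^2\le Cr^{d-m}\|G\|_U^2,\qquad \|A_\Phi\varphi\|^2_U\le\|\bar\varphi\|_U^2\le Cr^{m-d}\|\varphi\|^2_{Q'^+}. \tag{5.2}$$
This gives (5.1). $\square$

Partition $\mathbb R^m$ into cubes of side $r$. Put two cells in the same *group* if $h$ maps their centers into the same cube. There are at most $M$ groups.

For a cell $Q$ with center $c$, let $v$ be the center of the cube containing $h(c)$. Take the Taylor polynomial of $h-v$ at $c$ of degree less than $\beta$, and round its coefficients to $\delta\mathbb Z^m$. Choose $O$ as in the definition of $a_0$. For large $n$ this defines a chart $\Phi_Q^*$ at $Q$. Since $r^\beta\le\delta$,
$$|h-v-P_{\Phi_Q^*}|\le C\delta\quad\text{on }Q^+. \tag{5.3}$$

The next lemma is the key step. It shows that transporting a template within a group reproduces $F$ up to a nuisance term.

**Lemma 2.** *Let $Q$ and $Q'$ belong to the same group, and put $T=T_{\Phi^*_{Q'}\Phi^*_Q}$. Then*
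$$\|\Pi_Q(F-TF)\|_Q^2\le C\tau^2r^d+C\sum_{1\le|\alpha|<\gamma}\delta^{2|\alpha|}\|D_\alpha-\partial^\alpha F\|^2_Q. \tag{5.4}$$

*Proof.* Write $\Phi=\Phi^*_{Q'}$ and $\Phi^*_Q=(P,O(\cdot-c))$. The average $\bar F$ in the chart $\Phi$ has $C^\gamma(U)$ norm at most $C$. Hence $\|A_\Phi F-\bar F\|_U\le C\delta^\gamma r^{m/2}$. The first inequality in (5.2) holds for every function in $L_2(U)$, so
$$\|TF-\bar F\circ P\|_Q\le C\tau r^{d/2}. \tag{5.5}$$

For $z\in W$ and $x\in Q$, put
$$y_z(x)=\Phi^{-1}(P(x),z),\qquad h_z(x)=h(y_z(x)).$$
By Lemma 1, $\|h_z\|_{C^\beta(Q)}\le C$. The two cells have the same $v$, and $P_\Phi(y_z(x))=P(x)$. Applying (5.3) in both cells gives $|h_z-h|\le C\delta$ on $Q$.

Let $\Lambda(x)=(h(x),O(x-c))$, and define
$$\zeta_z(x)=\Lambda^{-1}\big(h_z(x),O(x-c)\big)-x .$$
By Lemma 1, $|\zeta_z|\le C\delta$ and $\|\zeta_z\|_{C^\beta(Q)}\le C$. Moreover $h(x+\zeta_z(x))=h(y_z(x))$, and therefore
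$$F(y_z(x))=F(x+\zeta_z(x)).$$
Expand the right side by Taylor's formula and average over $z$. On $Q$ this gives
$$\Big|\bar F\circ P-F-\sum_{1\le|\alpha|<\gamma}\lambda_\alpha\,\partial^\alpha F\Big|\le C\tau,\qquad \lambda_\alpha=\frac1{\alpha!\,|W|}\int_W\zeta_z^\alpha\,dz. \tag{5.6}$$
The coefficients satisfy $|\lambda_\alpha|\le C\delta^{|\alpha|}$ and $\|\lambda_\alpha\|_{C^\beta(Q)}\le C$.

Let $q_\alpha$ be the piecewise Taylor polynomial of $\lambda_\alpha$ on the subcubes of side $\rho$. Then $|\lambda_\alpha-q_\alpha|\le C\rho^\beta\le C\tau$. Since $\tau\le\delta^{|\alpha|}$, also $|q_\alpha|\le C\delta^{|\alpha|}$. Now
$$\lambda_\alpha\partial^\alpha F-q_\alpha D_\alpha=(\lambda_\alpha-q_\alpha)\,\partial^\alpha F+q_\alpha(\partial^\alpha F-D_\alpha),$$
and $\sum_\alpha q_\alpha D_\alpha\in\mathscr N_Q$. Together with (5.5) and (5.6), this proves (5.4). $\square$

### 5.1. Proof of Proposition 1

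All probabilities are conditional on the earlier blocks. Write
$$\hat f=\hat f_t,\qquad e=\|\hat f-F\|_{\Omega_t},\qquad \Delta=\|f-F\|_\Omega ,$$
$$R=(f-\hat f)\,p/\hat p,\qquad \tilde f=\hat f+R .$$
Then $|\tilde f|\le C$. Since $\tilde f-f=(f-\hat f)(p/\hat p-1)$,
$$\|\tilde f-F\|_{\Omega_t}\le2\Delta+\theta e,\qquad \|R\|_{\Omega_t}\le2(\Delta+e). \tag{5.7}$$

For a fresh block, $Z(\varphi)=\langle\tilde f,\varphi\rangle+\xi(\varphi)$, where $\xi$ is linear and centered. Assumptions 1 and 2, with $|\hat f|\le L$ and $\hat p\ge p_-$, give
$$\mathbf E\,\xi(\varphi)^2\le C\|\varphi\|^2/N,\qquad \mathbf E\|B\xi\|^2\le C\|B\|_{\rm HS}^2/N \tag{5.8}$$
for every finite-rank $B$. The second inequality follows from the first by summing over an orthonormal basis of the range of $B$.

For $\Psi$ at $Q$, define the loss
$$\ell(\Phi,\Psi)=\|\Pi_Q(\tilde f-T_{\Phi\Psi}\tilde f)\|_Q^2 .$$
The score estimates this loss up to a term that depends only on $Q$.

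**Lemma 3.** *With probability at least $1-1/n$, for all cells $Q$, all charts $\Psi$ at $Q$ and all charts $\Phi$,*
$$\big|\hat s(\Phi,\Psi)+\|\Pi_QR\|^2-\ell(\Phi,\Psi)\big|\le\theta^2\big(\ell(\Phi,\Psi)+\|R\|_Q^2\big)+C_\theta\sqrt k/N. \tag{5.9}$$

*Proof.* Fix the charts. Put $B=\Pi_QT_{\Phi\Psi}$ and $S=\Pi_Q(T_{\Phi\Psi}\tilde f-\hat f)$. Then $\ell=\|\Pi_QR-S\|^2$, so
$$s:=\|S\|^2-2\langle S,R\rangle=\ell-\|\Pi_QR\|^2,\qquad \|S\|^2\le2\ell+2\|R\|_Q^2 .$$
We have $S_j=S+B\xi_j$, where $\xi_1$ and $\xi_2$ are independent. The statistic (2.2) therefore equals
$$s+\xi_1(B^*S-2B^*R)+\xi_2(B^*S-2S)+\xi_2\big((B^*-2I)B\xi_1\big).$$
By (5.1), $\|B\|\le C$, $\|B\|^2_{\rm HS}\le Ck$ and $\|B^*R\|\le C\|R\|_Q$. Apply (5.8), conditioning on $\xi_1$ in the last term. The mean squared deviation of (2.2) from $s$ is then at most
$$C(\ell+\|R\|_Q^2)/N+Ck/N^2 .$$
By Chebyshev's inequality, with probability at least $3/4$ the deviation is at most
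$$C\sqrt{(\ell+\|R\|_Q^2)/N}+C\sqrt k/N\le\theta^2(\ell+\|R\|^2_Q)+C\theta^{-2}\sqrt k/N ,$$
where we used $k\ge1$. By Lemma 5, the median violates this bound with probability at most $e^{-J/8}\le n^{-C_0-1}$. A union bound over the pairs of charts finishes the proof. $\square$

**A good matching exists.** In each group choose a cell $Q'$ that minimizes $\|\tilde f-F\|_{Q'^+}$. Denote by $Q'(Q)$ the cell chosen in the group of $Q$. Let $\mathscr S^*$ be the set of the charts $\Phi^*_{Q'}$ of the chosen cells, so that $|\mathscr S^*|\le M$. Put $\ell_Q^*=\ell(\Phi^*_{Q'(Q)},\Phi^*_Q)$.

By (5.1), with $T$ as in Lemma 2,
$$\ell^*_Q\le C\|\Pi_Q(F-TF)\|^2_Q+C\|\tilde f-F\|_Q^2+C\|\tilde f-F\|^2_{Q'(Q)^+}.$$
By the choice of $Q'(Q)$, the last norm is at most $\|\tilde f-F\|_{Q^+}$. The cubes $Q^+$ lie in $\Omega_t$ and have bounded overlap.

Next, decompose
$$D_\alpha-\partial^\alpha F=(\partial^\alpha K_b)*(\hat f-F)+(K_b*\partial^\alpha F-\partial^\alpha F).$$
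Young's inequality and the moment conditions on $K$ give
$$\|D_\alpha-\partial^\alpha F\|_{\Omega_{t+1}}\le Cb^{-|\alpha|}e+Cb^{\gamma-|\alpha|}.$$
Since $b=\delta/\theta$ and $|\alpha|\ge1$, multiplying by $\delta^{|\alpha|}$ gives at most $C\theta e+C_\theta\tau$. Sum over the cells, and use Lemma 2 and (5.7). We obtain
$$\sum_Q\ell_Q^*\le C\Delta^2+C\theta^2e^2+C_\theta\tau^2. \tag{5.10}$$

**The computed matching is nearly as good.** Work on the event of Lemma 3. There are at most $Cr^{-d}$ cells. By (2.4), the last terms of (5.9) sum over the cells to at most $C_\theta\tau^2$.

By (5.1) and $|\tilde f|\le C$, every loss is at most $Cr^d$. Hence $|\hat c(\mathscr S)|\le C_\theta$ for all $\mathscr S$. Lemma 4 then gives
$$\hat c(\hat{\mathscr S})\le\hat c(\mathscr S^*)+C_\theta/n .$$
Put $\hat\ell_Q=\ell(\hat\Phi_Q,\hat\Psi_Q)$. Apply (5.9) to both sides of this inequality. The terms $\|\Pi_QR\|^2$ cancel, and $1/n\le\tau^2$, so
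$$(1-\theta^2)\sum_Q\hat\ell_Q\le(1+\theta^2)\sum_Q\ell^*_Q+2\theta^2\|R\|^2_{\Omega_t}+C_\theta\tau^2 .$$
With (5.7) and (5.10), this yields
$$\sum_Q\hat\ell_Q\le C\Delta^2+C\theta^2e^2+C_\theta\tau^2. \tag{5.11}$$

**Pooling.** In the definition of $\mathscr M$, take $G_\Phi=A_\Phi\tilde f$ and the best $\nu_Q$ in each cell. This shows that
$$\|\tilde f-\Pi_{\mathscr M}\tilde f\|^2_{\Omega_{t+1}}\le\sum_Q\hat\ell_Q .$$
By (2.4),
$$\dim\mathscr M\le CMk\log n+C\rho^{-d}\le C\delta^{-m}\log n+C\rho^{-d}\le CN\tau^2\log n .$$
The block used in Step 5 is independent of $\mathscr M$. Hence (5.8) gives $\mathbf E\|\Pi_{\mathscr M}\xi\|^2\le C\tau^2\log n$.

Truncation does not increase the distance to $F$, because $|F|\le L$. Therefore
$$\|\hat f_{t+1}-F\|_{\Omega_{t+1}}\le\|\Pi_{\mathscr M}\xi\|+\|\tilde f-\Pi_{\mathscr M}\tilde f\|_{\Omega_{t+1}}+\|\tilde f-F\|_{\Omega_{t+1}}.$$
On the event of Lemma 3, we bound the last two terms by (5.11) and (5.7). Off this event the left side is bounded, and it contributes at most $C/n$ to the mean square. The proposition follows. $\square$

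### 5.2. Proof of Theorem 1

Fix $\theta$ so small that $C\theta^2\le1/2$ in Proposition 1.

Each bin of the histogram has an expected count of order at least $N/\sqrt n$, and its diameter tends to zero. Chernoff's bound and Assumption 1 show that, for large $n$, $\sup_\Omega|p/\hat p-1|\le\theta$ with probability at least $1-1/n$. The complementary event adds at most $C/n$ to the risk.

Condition on such a $\hat p$, and put $E_t=\mathbf E\|\hat f_t-F\|^2_{\Omega_t}$. Then $E_0\le C$ and
$$E_{t+1}\le\tfrac12E_t+C\|f-F\|^2_\Omega+C\tau^2\log n .$$
It follows that
$$E_{t_n}\le C/n+C\|f-F\|^2_\Omega+C\tau^2\log n .$$
Since $N\ge n/(C\log^2n)$, we have $\tau^2\log n\le Cn^{-2/(2+\kappa)}\log^3n$. The triangle inequality and an infimum over $F$ give the stated bound.

It remains to treat the discretized estimator, whose cost was bounded in Section 4. Put $F^\circ=HF$. The size of the pixels ensures $|F-F^\circ|\le C\tau$. All test functions lie in the range of $H$, so (5.8) holds with $H\tilde f$ in place of $\tilde f$. On any union of pixels, $H$ is a contraction. Thus (5.7) holds for $H\tilde f$, $F^\circ$ and $HR$.

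The proof of Proposition 1 uses three facts about the operators $T_{\Phi\Psi}$:

- they factor through $\mathscr G$, with one factor depending only on $\Phi$ and the other only on $\Psi$;
- they satisfy (5.1);
- they satisfy (5.4) for ideal charts in the same group.

The first two facts hold for $T^\circ$ by construction. For the third, write
$$F^\circ-T^\circ F^\circ=H(F-TF)+HT(F-F^\circ)+(HTH-T^\circ)F^\circ .$$
The last two terms have norm at most $C\tau r^{d/2}$ on $Q$. The distance from the first term to $H\mathscr N_Q$ is at most the distance from $F-TF$ to $\mathscr N_Q$. So the right side of (5.4) also bounds the squared distance from $F^\circ-T^\circ F^\circ$ to $H\mathscr N_Q$.

Proposition 1 therefore holds for the discretized procedure with $F^\circ$ on its left side, and hence with $F$. The iteration argument above applies unchanged. $\square$

### 5.3. Proof of Theorem 2

We have $\kappa=\max\{d/\beta,m/\gamma\}$ exactly when
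$$2d-m+m\beta\le2\max\{d\gamma,\,m\beta\}.$$
If $\gamma\ge2-m/d$, the left side is at most $d\gamma+m\beta$. If $\beta\ge2d/m-1$, it is at most $2m\beta$. In either case the inequality holds, and the upper bound follows from Theorem 1.

For the lower bound we embed two classical problems (Stone, 1982). For $(j,s)$ equal to $(m,\gamma)$ or $(d,\beta)$, put $\eta=1/\lceil n^{1/(2s+j)}\rceil$. Divide $[0,1]^j$ into cubes of side $\eta$. Let $\varphi$ range over all signed sums of smooth bumps of height $c_0\eta^s$, one supported in each cube.

- In the first case, take $h(x)=(x_1,\dots,x_m)$ and $g=\varphi$.
- In the second case, take $h(x)=(x_1+\varphi(x),x_2,\dots,x_m)$ and a fixed smooth, compactly supported link equal to $c_1u_1$ on $[-3,3]^m$.

For small $c_0,c_1>0$, all these functions belong to $\mathscr F$. Changing one sign produces a Kullback–Leibler divergence of at most $Cc_0^2n\eta^{2s+j}\le Cc_0^2$. It changes the function by a squared $L_2([0,1]^d)$ distance of order $\eta^{2s+j}$, and different signs act on disjoint sets. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives a risk of order at least $\eta^{2s}$. The two cases yield the two terms of (1.3). $\square$

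## Appendix

We record two standard facts. The first is the greedy argument of Nemhauser, Wolsey and Fisher (1978), and the second is the median argument of Nemirovsky and Yudin (1983).

**Lemma 4.** *Let $c(\mathscr S)=\sum_Q\min_{\Phi\in\mathscr S}c_{Q\Phi}$ for a finite real array $(c_{Q\Phi})$. Starting from a nonempty set $\mathscr S_0$, let $\mathscr S_{j+1}$ be obtained from $\mathscr S_j$ by adding an element that minimizes $c$. If $1\le|\mathscr S^*|\le M$, then*
$$c(\mathscr S_j)-c(\mathscr S^*)\le e^{-j/M}\big(c(\mathscr S_0)-c(\mathscr S^*)\big)_+ .$$

*Proof.* For each $Q$, the gain from adding all of $\mathscr S^*$ is the largest of the nonnegative gains from adding one of its elements. Therefore
$$c(\mathscr S_j)-c(\mathscr S^*)\le c(\mathscr S_j)-c(\mathscr S_j\cup\mathscr S^*)\le\sum_{\Phi\in\mathscr S^*}\{c(\mathscr S_j)-c(\mathscr S_j\cup\{\Phi\})\}.$$
The last sum is at most $M\{c(\mathscr S_j)-c(\mathscr S_{j+1})\}$. So each step multiplies a positive gap by at most $1-1/M$, and no step increases $c$. $\square$

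**Lemma 5.** *Let $J$ be odd. If each of $J$ independent random variables lies in a given interval with probability at least $3/4$, then their median lies in it with probability at least $1-e^{-J/8}$.*

*Proof.* If the median is outside the interval, so are at least $J/2$ of the variables. By Hoeffding's inequality this has probability at most $e^{-2J(1/4)^2}$. $\square$
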